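# A Short Proof of Ben-Israel's Convergence Theorem for the Newton-Raphson Method

Claude

*Autonomous unpublished manuscript*

## Introduction

For a square system of equations

$$f(x)=0 \tag{1}$$

with nonsingular Jacobian $J(x)$, the Newton-Raphson iterates are

$$x_{p+1}=x_p-J^{-1}(x_p)f(x_p)\qquad(p=0,1,\dots). \tag{2}$$

Ben-Israel [1] admitted rectangular and singular Jacobians by passing to the generalized inverse:

$$x_{p+1}=x_p-J^{+}(x_p)f(x_p)\qquad(p=0,1,\dots). \tag{3}$$

His main theorem, Theorem 1 below, concerns a function $f$ that is continuously differentiable in a ball around $x_0$. If the linearization error, the variation of $J^+$ and the initial value $f(x_0)$ are small enough, in the sense of (7)-(10), then (3) converges to a solution of

$$J^*(x)f(x)=0, \tag{4}$$

that is, to a stationary point of $\|f(x)\|^2$.

Convergence theorems under other hypotheses are due to Boggs [2], who used Lyapunov stability, and to Deuflhard and Heindl [3], Häussler [4], Bock [5], and Gonçalves and Oliveira [6]. Zeng [7] treats a variant with prescribed rank, and [8] gives a version for generalized smooth functions.

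The proof in [1] regards (3) as a fixed point iteration. It must therefore carry $J^+$ through a limit, although the generalized inverse is not a continuous function of the matrix. The proof given here rests on one observation: *the residual of the linearized system is annihilated by both $J^+$ and $J^*$.* The first relation shows that the steps shrink. The second, the normal equation of least squares, becomes (4) as the steps tend to zero. No fixed point argument is needed, and no limit of generalized inverses is taken.

## Notations

As in [1], $E^n$ is complex $n$-space with the Euclidean norm, and matrices carry the induced norm. Everything below also holds over the reals. We write $S=S(x_0,r)$ for the open ball with center $x_0$ and radius $r>0$. For a function $f$ with values in $E^m$, $f\in C'(S)$ means that $f$ is continuously differentiable in $S$, so that $f$ and its Jacobian $J$ are continuous there.

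A matrix $A$ has range $R(A)$, conjugate transpose $A^*$, and generalized inverse $A^+$, defined by Penrose's equations [9]:

$$AA^+A=A,\quad A^+AA^+=A^+,\quad (AA^+)^*=AA^+,\quad (A^+A)^*=A^+A. \tag{5}$$

These give $A^*=(AA^+A)^*=A^*AA^+$ and $A^+=(A^+A)^*A^+=A^*(A^+)^*A^+$. Hence

$$A^+(I-AA^+)=0,\qquad A^*(I-AA^+)=0,\qquad R(A^+)\subset R(A^*). \tag{6}$$

## Results

**Theorem 1** (Ben-Israel [1]). *Let $f\in C'(S)$, where $S=S(x_0,r)\subset E^n$, and let $M,N,k$ be positive constants. Suppose that*

$$\|f(u)-f(v)-J(v)(u-v)\|\le M\|u-v\|, \tag{7}$$

$$\|(J^+(u)-J^+(v))f(u)\|\le N\|u-v\| \tag{8}$$

*whenever $u,v\in S$ and $u-v\in R(J^*(v))$, and that*

$$M\|J^+(x)\|+N\le k<1\qquad(x\in S), \tag{9}$$

$$\|J^+(x_0)\|\,\|f(x_0)\|<(1-k)r. \tag{10}$$

*Then the iterates (3) remain in $S$ and converge to a point $x_*\in S$ satisfying (4).*

**Proof.** For $x_p\in S$ put $f_p=f(x_p)$, $J_p=J(x_p)$ and $d_p=x_{p+1}-x_p=-J_p^+f_p$. By (6), $d_p\in R(J_p^*)$ and

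$$J_p^+(f_p+J_pd_p)=0,\qquad J_p^*(f_p+J_pd_p)=0. \tag{11}$$

If also $x_{p+1}\in S$, we apply in turn (8), the first equation of (11), and (7) with (9):

$$\begin{aligned}\|d_{p+1}\|&\le\|J_p^+f_{p+1}\|+N\|d_p\|\\&=\|J_p^+(f_{p+1}-f_p-J_pd_p)\|+N\|d_p\|\le k\|d_p\|.\end{aligned} \tag{12}$$

So if $x_0,\dots,x_p\in S$, the length $L=\|d_0\|+\dots+\|d_p\|$ of the path from $x_0$ to $x_{p+1}$ satisfies $L\le\|d_0\|+kL$. By (10),

$$L\le\frac{\|d_0\|}{1-k}<r, \tag{13}$$

and $x_{p+1}\in S$. Thus the path never leaves $S$, and its total length also obeys (13). Consequently $d_p\to0$ and $x_p$ converges to some $x_*\in S$. Since $f$ and $J$ are continuous, the second equation of (11) gives $J^*(x_*)f(x_*)=0$ in the limit. Q.E.D.

**Remarks.** (a) In [1], condition (9) is printed as $M\|J^+(x)\|+N=k<1$. The statement above includes that case.

(b) The inequality $\|d_{p+1}\|\le k\|d_p\|$ is Ben-Israel's. He derives it by subtracting two consecutive instances of (3), inserting the projection $J^+J$, and regrouping [1, Eqs. (17)-(21)]. Subtracting the linearized residual, as in (12), reaches the same two error terms directly. This is a standard device for the Gauss-Newton method; see [3-5] and [6, Lemma 11]. The summation in (13) is a form of the usual argument for iterated contractions [10, Section 12.3].

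(c) The main saving is in identifying the limit. In [1, Eqs. (24)-(28)] this is done by arguing that $x_*$ is a fixed point of

$$g(x)=x-J^+(x)f(x), \tag{14}$$

and then comparing the null spaces of $J^+(x_*)$ and $J^*(x_*)$. That argument applies the contraction inequality to the pair $x_p,x_*$, although it was established only for consecutive iterates, and $g$ need not be a contraction on $S$ (Example 1). One can complete it by deducing from (9) that the rank of $J$ is locally constant, and then invoking the continuity of the generalized inverse on matrices of fixed rank [11].

The closest argument to ours that I know is [6, Corollary 12], which also works with the linearized residual and avoids the continuity of $J^+$. However, it estimates that residual by applying a hypothesis to the pair $x_p,x_*$. The restriction $u-v\in R(J^*(v))$ does not in general allow this here. The normal equation in (11) is an exact identity, so it needs no estimate and none of (7)-(10).

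(d) The original proof is already short, and each ingredient used above is classical. The contribution is to draw both halves of the proof from (11), which removes the fixed point stage together with the repair it requires. I know of no simpler proof of Theorem 1. I have not compared the proofs in [2-5] and [8] line by line, and the attributions to [3-5], [10] and [11] are from memory.

Since the proof takes no limit of $J^+$, it applies unchanged when $J^+$ is unbounded along the iterates, provided $M$ and $N$ can be chosen suitably at each step.

**Corollary.** *Let $f\in C'(S)$, $0\le k<1$ and $\|J^+(x_0)f(x_0)\|<(1-k)r$. Suppose that, whenever $x_0,\dots,x_{p+1}\in S$, inequalities (7) and (8) hold for the single pair $u=x_{p+1}$, $v=x_p$, with constants $M_p,N_p\ge0$ such that*

$$M_p\|J^+(x_p)\|+N_p\le k. \tag{15}$$

*Then the conclusion of Theorem 1 holds, and*

$$\|x_*-x_p\|\le\frac{\|x_{p+1}-x_p\|}{1-k}\le\frac{k^p}{1-k}\|x_1-x_0\|. \tag{16}$$

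**Proof.** Conditions (7)-(9) were used only in (12), for this pair, and (10) only to ensure $\|d_0\|<(1-k)r$. So the same proof applies. By (12), the finite sum $T=\sum_{j\ge p}\|d_j\|$ satisfies $T\le\|d_p\|+kT$, and $\|d_p\|\le k^p\|d_0\|$. As $\|x_*-x_p\|\le T$, (16) follows. Q.E.D.

## Examples

The examples illustrate Remark (c) and the Corollary, and are not needed for the proofs. Points of $E^2$ are written $(s,t)$.

**Example 1.** Let $f(s,t)=s$, $x_0=(1,0)$ and $r=3$. The left sides of (7) and (8) vanish and $\|J^+\|=1$, so Theorem 1 applies with $M=N=\tfrac14$ and $k=\tfrac12$. The map (14) is $g(s,t)=(0,t)$. It fixes every point $(0,t)$, and so is not a contraction in any neighborhood of $x_*=(0,0)$.

**Example 2.** Consider the system

$$f(s,t)=(s^2,\ 1+t^2)=0,$$

with $x_0=(1,0)$ and any $r>1$. At $v=(s,0)$ with $s>0$,

$$J(v)=\begin{pmatrix}2s&0\\0&0\end{pmatrix},\qquad J^+(v)=\begin{pmatrix}1/(2s)&0\\0&0\end{pmatrix},$$

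and the next iterate is $u=(s/2,0)$. Hence $x_p=(2^{-p},0)$. For this pair $\|u-v\|=s/2$, and the left sides of (7) and (8) are $s^2/4$ and $s/8$. The Corollary therefore applies with $M_p=2^{-p-1}$, $N_p=\tfrac14$ and $k=\tfrac12$, and both inequalities in (16) are equalities.

The limit $x_*=(0,0)$ solves (4) but not (1). The rank of $J$ drops there, and $\|J^+(x_p)\|\to\infty$. Moreover,

$$g(0,t)=\Bigl(0,\ \frac{t^2-1}{2t}\Bigr)\qquad(t\ne0)$$

is unbounded near $x_*$. Thus the proof covers a case in which neither $J^+$ nor $g$ is continuous at the limit.
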